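\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\DeclareMathOperator{\pr}{\mathbf{P}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title[Covering with limited independence]{The multivariate covering lemma for memoryless\\ codebooks with limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multivariate covering lemma needs only a pairwise form of independence among
codewords, and its proof by Chebyshev's inequality gives a failure probability that is
exponentially small in the blocklength $n$. We determine how far this can be improved
for memoryless codebooks, which are independent from one coordinate to the next. For
finite alphabets, rates strictly inside the covering region, a typical source sequence,
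and a small typicality parameter, the worst-case failure probability for a dependent
target distribution is $e^{-\Theta(n^2)}$ if the target allows every combination of
letters that the codebooks can produce, and $e^{-\Theta(n)}$ otherwise. With $t$-wise
independence, for subexponential $t$, both exponents gain a factor of order $t$. The
upper bounds follow from a more precise result: tolerating $b$ wrong coordinates, for
$b$ up to a small multiple of $n$, multiplies the Chebyshev exponent by
$(b+1)\lfloor t/2\rfloor$, up to an arbitrarily small relative loss. We give examples
showing that the resulting exponent cannot be increased in general.
\end{abstract}

\maketitle

\section{Introduction}

Covering lemmas allow an encoder to search independently generated codebooks for a
jointly typical tuple of codewords. For a basic achievability proof it is enough that
the search fails with vanishing probability. Often, however, the same codebooks must
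work for every message or for every typical source sequence. A union bound then calls
for a failure probability that decays faster than every exponential. Mutually
independent codewords provide this, but they require exponentially many random bits and
rule out structured codes. It is therefore useful to know what decay is available at
each level of independence.

The weakest level in common use is pairwise independence. El Gamal and van der Meulen
\cite{EGM} prove the mutual covering lemma with Chebyshev's inequality. Noorzad, Effros,
and Langberg \cite{NEL} extend the argument to $k$ codebooks and weakly typical sets,
prove a converse, and isolate the hypothesis that is needed, which involves only two
codewords from each codebook. Their bound decays exponentially, as does the weighted
second moment bound of Liu, Yassaee, and Verd\'u \cite[Lemma 4]{LYV}. At the other
extreme, the exact doubly exponential rate for mutually independent codewords is found
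in \cite{LYV}. In between, Ruzomberka et al.\ \cite[Lemma 3]{Ruz} prove a soft-covering
lemma for one $t$-wise independent codebook, with failure probability $e^{-\Omega(tn)}$
for large fixed $t$.

More is known for random linear codes. Blinovskii \cite{Bli} shows that above the
sphere-covering bound they meet all Hamming balls of the given radius. Doron et al.\
\cite{Dor} obtain two-sided counts of the codewords in all translates of a set, and in
all sets of a Fourier-concentrated family. For such a family, their failure bound has a
term $e^{-\Omega(n^2)}$ for each set and a common term $e^{-\Omega(n)}$. These proofs
treat a single code and add its basis vectors one at a time, so they rely on linearity.

In this work we show that superexponential decay requires neither linearity nor more
independence among the codewords. It is enough that the codebooks be memoryless, as they
are when one takes $n$ independent copies of the one-letter codebooks of \cite{NEL},
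and that the target distribution forbid no combination of letters that they can produce.
For finite alphabets, typical source sequences, and rates strictly inside the covering
region, every such pairwise independent ensemble fails with probability
$e^{-\Omega(n^2)}$. We also provide lower bounds (Section \ref{sec:lb}), which show that
the order $n^2$ is optimal and that neither of the two conditions can be dropped. Our
upper bound (Section \ref{sec:ub}) exposes the codebooks one coordinate at a time. It
uses the likelihood ratio weights of \cite{LYV}, and it discards overloaded codewords in
the spirit of the deletion method of R\"odl and Ruci\'nski (see \cite{JR}). Two standard
tools for limited independence are given in the appendices.

\section{Problem Statement}

We follow the notation of \cite{NEL} and use natural logarithms. Let
$p(u_0,u_1,\dots,u_{k+1})$ be a distribution on a product of finite alphabets
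$\mathcal{U}_j$. We call $X=(U_0,U_{k+1})$ the source and denote its support by
$\mathcal{X}$. For $x=(u_0,u_{k+1})\in\mathcal{X}$, define two distributions on
$\mathcal{U}=\prod_{j\in[k]}\mathcal{U}_j$ by
\begin{equation*}
  P_x(\bu)=p(u_1,\dots,u_k|x),\qquad Q_x(\bu)=\prod_{j=1}^k p(u_j|u_0).
\end{equation*}
Their products along a sequence $x^n$ are $P_{x^n}$ and $Q_{x^n}$. The support of $P_x$
is always contained in that of $Q_x$. We call $p$ \emph{regular} if the two supports are
equal for every $x\in\mathcal{X}$, and \emph{singular} otherwise. Every strictly
positive $p$ is regular. Let $B$ be the maximum of $2$ and the numbers $1/Q_x(\bu)$ with
$Q_x(\bu)>0$.

Codebook $j$ consists of words $U_j^n(m_j)$ for $m_j\in[M_j]$, where
$M_j=\lceil e^{nR_j}\rceil$. For nonempty $S\subseteq[k]$, let
$\mathcal{M}_S=\prod_{j\in S}[M_j]$, $R_S=\sum_{j\in S}R_j$, and
\begin{equation*}
  I_S=\sum_{j\in S}H(U_j|U_0)-H(U_S|U_0,U_{k+1}).
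\end{equation*}
We assume throughout that the \emph{rate margin}
\begin{equation*}
  r=\min_{\emptyset\neq S\subseteq[k]}(R_S-I_S)
\end{equation*}
is positive. For $\m\in\mathcal{M}=\mathcal{M}_{[k]}$, we regard the $k$ words indexed
by $\m$ as one sequence $\bU^n(\m)\in\mathcal{U}^n$. The $i$th \emph{column} $C_i$ is
the collection of the $i$th letters of all the words in all the codebooks.

Let $t\geq2$ and $s=\lfloor t/2\rfloor$. A \emph{$t$-ensemble} is a conditional
distribution of the codebooks given $X^n=x^n$ with the following properties.
\begin{itemize}
\item[(I$_t$)] Any collection of entries of $C_i$ with at most $t$ entries from each
codebook is independent, and the entries from codebook $j$ have distribution
$p(u_j|u_{0i})$.
\item[(M)] The columns $C_1,\dots,C_n$ are independent.
\end{itemize}
Property (I$_2$) is Assumption I of \cite{NEL}. Assumption II of \cite{NEL} asks that
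each tuple of words consist of $n$ independent copies of a one-letter tuple. Property
(M), memorylessness, asks for this independence across coordinates for all the tuples
jointly. We show in Section \ref{sec:lb} that the tuple-by-tuple version is not enough.

No codebook can compensate for an atypical source, so all probabilities below are
conditional on $X^n=x^n$. Let $\mathcal{T}_n$ be the set of $x^n\in\mathcal{X}^n$ in
which the frequency of each letter $x$ is within $n^{-1/3}$ of $p(x)$. An i.i.d.\ source
lies in $\mathcal{T}_n$ with probability tending to one. The weakly typical set
$A_\delta^{(n)}$ is defined by the inequalities
\begin{equation*}
  \Big|\frac1n\log\frac{1}{p(u_T^n)}-H(U_T)\Big|\leq\delta,
  \qquad \emptyset\neq T\subseteq\{0,\dots,k+1\}.
\end{equation*}
We want to determine the worst-case failure probability
\begin{equation*}
  \pi_t(x^n)=\sup\pr\Big\{\forall\m\in\mathcal{M}:
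  \big(x^n,\bU^n(\m)\big)\notin A_\delta^{(n)}\Big\},
\end{equation*}
where the supremum is over all $t$-ensembles. The argument of \cite{NEL} gives
$\pi_2(x^n)\leq e^{-n(r-O(\delta))}$. In the theorems below, $p$ and the rates are
fixed, while $t$ may depend on $n$ as long as $\log t=o(n)$.

\begin{thm}[Worst-Case Failure Probability]\label{thm:main}
Suppose $r>0$ and $0<\delta<I_{[k]}/(2k+2)$. There are constants $c_1,c_2>0$, depending
only on $p$, the rates, and $\delta$, such that for all sufficiently large $n$ and all
$x^n\in\mathcal{T}_n$,
\begin{alignat*}{2}
  e^{-c_2tn^2}&\leq\pi_t(x^n)\leq e^{-c_1tn^2}&\qquad&\text{if $p$ is regular},\\
  e^{-c_2tn}&\leq\pi_t(x^n)\leq e^{-c_1tn}&&\text{if $p$ is singular}.
\end{alignat*}
The upper bounds hold for every $\delta>0$. The lower bounds hold even if, given
$U_0^n$, the $k$ codebooks are required to be independent of each other and of
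$U_{k+1}^n$.
\end{thm}

As a consequence, suppose $p$ is regular, fix $u_0^n$, and draw the codebooks from any
$2$-ensemble that does not depend on $u_{k+1}^n$. By the union bound, with probability
$1-e^{-\Omega(n^2)}$ they contain a jointly typical tuple for \emph{every} $u_{k+1}^n$
with $(u_0^n,u_{k+1}^n)\in\mathcal{T}_n$. Thus simultaneous covering costs no additional
rate.

The two cases of Theorem \ref{thm:main} differ in whether typicality can survive a few
arbitrary letters. Our next result quantifies this for arbitrary target sets. For
$\mathcal{F}\subseteq\mathcal{U}^n$, define
\begin{equation*}
  \Delta(\mathcal{F})=\min_{\m\in\mathcal{M}}\ \min_{\bu^n\in\mathcal{F}}
  \big|\{i\in[n]:\bU_i(\m)\neq\bu_i\}\big|.
\end{equation*}

\begin{thm}[Covering with Errors]\label{thm:errors}
Let $p$ be regular or singular, let $0<\epsilon<r$, and set
$\tau=\epsilon^2/(20kr\log B)$. For all sufficiently large $n$, the bound
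\begin{equation}\label{eq:errors}
  \pr\{\Delta(\mathcal{F})>b\}\leq e^{-(b+1)sn(r-\epsilon)}
\end{equation}
holds for every $t$-ensemble, every $x^n\in\mathcal{T}_n$, every $\mathcal{F}$ with
$P_{x^n}(\mathcal{F})\geq1/2$, and every integer $b$ with $0\leq b\leq\tau n-1$.
\end{thm}

For $t=2$ and $b=0$ this is the Chebyshev exponent, and each tolerated error contributes
that exponent once more. No larger exponent is possible in general.

\begin{thm}[Converse]\label{thm:converse}
Fix $k\geq1$, $r>0$, and $0<\epsilon<\min\{r,1\}$.

\emph{(a)} There are a distribution $p$ and rates with margin $r$ with the following
property. For all sufficiently large $n$, all $x^n\in\mathcal{T}_n$, and all $t\geq2$,
some $t$-ensemble and some $\mathcal{F}$ with $P_{x^n}(\mathcal{F})=1$ satisfy
\begin{equation}\label{eq:converse}
  \pr\{\Delta(\mathcal{F})>b\}\geq e^{-(b+1)sn(r+\epsilon)}
\end{equation}
for every integer $b$ with $0\leq b\leq\tau n-1$.

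\emph{(b)} For every sufficiently large prime $q$, there are a distribution with
$I_{[k]}=\log q$ and rates with margin $r=R_{[k]}-I_{[k]}$ for which the same conclusion
holds when $t=2$ and $b\in\{0,\lfloor n/\log^2q\rfloor\}$. Both values of $b$ lie in the
range of Theorem \ref{thm:errors}.
\end{thm}

Part (a) uses small values of $I_S$ and settles the factor $(b+1)s$. Part (b) shows, for
$t=2$, that the margin is the correct quantity even when the rates are much larger than
it. We do not determine the best constants in Theorem \ref{thm:main} for each individual
$p$.

\section{The Lower Bound}\label{sec:lb}

Limited independence allows all the entries of a column to agree with a probability that
is only exponentially small. Precisely, for any distribution $\mu$ and any set $E$ with
$\mu(E)>0$, there are $t$-wise independent random variables $V(1),\dots,V(M)$, each with
distribution $\mu$, such that
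\begin{equation}\label{eq:pin}
  \pr\{\forall m:V(m)\in E\}\geq\big(2\max\{M,1/\mu(E)\}\big)^{-t}
\end{equation}
(see Appendix \ref{app:poly}).

We first prove the lower bounds of Theorem \ref{thm:main}. Independently for each $i$
and $j$, draw a letter $z$ from $\mu=p(u_j|u_{0i})$, and generate the $i$th letters of
codebook $j$ as in Equation (\ref{eq:pin}) with $E=\{z\}$. Property (I$_t$) holds for
every value of the letters $z$, and hence after averaging over them. The result is a
$t$-ensemble whose codebooks are independent and do not depend on $u_{k+1}^n$. If
$Q_{x_i}(\bu)>0$ and $n$ is large, then
\begin{equation}\label{eq:constant}
  \pr\{\forall\m:\bU_i(\m)=\bu\}\geq B^{-1}\prod_{j=1}^k(2M_j)^{-t}\geq e^{-c_2tn},
  \qquad c_2=R_{[k]}+1.
\end{equation}

Suppose $p$ is singular, and choose $x$ and $\bu$ with $Q_x(\bu)>0=P_x(\bu)$. For large
$n$, the letter $x$ occurs at some position $i$ of each $x^n\in\mathcal{T}_n$. On the
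event in Equation (\ref{eq:constant}), every $(x^n,\bU^n(\m))$ has probability zero
under $p$ and is therefore atypical. Thus $\pi_t(x^n)\geq e^{-c_2tn}$.

Suppose next that $p$ is regular. As in the converse of \cite{NEL}, the definition of
$A_\delta^{(n)}$ shows that every typical $(x^n,\bu^n)$ satisfies
\begin{equation*}
  Q_{x^n}(\bu^n)\leq e^{-n(I_{[k]}-2(k+1)\delta)}P_{x^n}(\bu^n).
\end{equation*}
By our assumption on $\delta$, these $\bu^n$ have total $Q_{x^n}$-probability less than
one. Hence there is a $\bu^n$ with $Q_{x^n}(\bu^n)>0$ for which $(x^n,\bu^n)$ is
atypical. Applying Equation (\ref{eq:constant}) to all $n$ columns gives
$\pi_t(x^n)\geq e^{-c_2tn^2}$.

Equation (\ref{eq:pin}) also explains two of our hypotheses. First, apply it to whole
words, with $E$ consisting of the $j$th component of this atypical $\bu^n$, so that
$1/\mu(E)\leq B^n$. We obtain independent codebooks, each with $t$-wise independent words
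of the correct product distribution, that fail with probability at least $e^{-O(tn)}$.
Thus (M) cannot be dropped. Second, suppose $U_0$ is constant and the other variables
have a joint Gaussian density, with $U_1$ standard. Weak typicality forces
$\sum_iu_{1i}^2\leq n(1+2\delta)$. Generate the first letters of codebook $1$ with
$E=(\sqrt{n(1+2\delta)},\infty)$, and all other letters independently. Since
$\mu(E)=e^{-O(n)}$, the failure probability is again at least $e^{-O(tn)}$. Thus the
regular case of Theorem \ref{thm:main} does not extend to Gaussian weakly typical sets,
although their densities are positive.

We next prove Theorem \ref{thm:converse}(a). Let $U_0$ be constant, and let
$U_1,\dots,U_k$ be independent fair bits. Let $U_{k+1}$ be the output of an erasure
channel that reveals $U_1$ with probability $\epsilon/2$. Then $I_S=(\epsilon/2)\log2$
if $1\in S$, and $I_S=0$ otherwise. The rates $R_j=r+(\epsilon/2)\log2$ have margin $r$.
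Let $\mathcal{F}$ consist of all $\bu^n$ whose first component agrees with $x^n$ at the
unerased positions. For large $n$, there are at least $\epsilon n/3>\tau n$ such
positions.

Choose distinct nonzero elements $\alpha_1,\dots,\alpha_{M_1}$ of a field $\mathbb{F}$
of characteristic two with $|\mathbb{F}|\leq2M_1$. If $z_0\in\mathbb{F}_2$ and
$z_1,\dots,z_s\in\mathbb{F}$ are independent and uniform, then
\begin{equation*}
  V(m)=z_0+\mathrm{Tr}_{\mathbb{F}/\mathbb{F}_2}\Big(\sum_{l=1}^s z_l\alpha_m^{2l-1}\Big),
  \qquad m\in[M_1],
\end{equation*}
are $(2s+1)$-wise independent fair bits. This is the BCH construction of Alon, Babai, and
Itai \cite{ABI}. Use independent copies of it for the coordinates of codebook $1$, and
independent fair bits for the other codebooks. At an unerased position, all the words of
codebook $1$ disagree with the source with probability at least
\begin{equation*}
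  \tfrac12(2M_1)^{-s}\geq e^{-sn(r+\epsilon)}
\end{equation*}
for large $n$. If this happens at $b+1$ prescribed unerased positions, then
$\Delta(\mathcal{F})>b$. Equation (\ref{eq:converse}) follows.

For part (b), let $U_0$ be constant, let $U_1,\dots,U_k$ be independent and uniform on
$\mathbb{F}_q$, and let $U_{k+1}=U_1+\dots+U_k$. Then $I_{[k]}=\log q$, $I_S=0$ for
every proper $S$, and $B=q^k$. For large $q$, the rates $R_j=(r+\log q)/k$ have margin
$r$, and $1/\log^2q<\tau$. Let $\mathcal{F}$ be the set of $\bu^n$ whose $k$ components
sum to $x^n$.

Identify $[M_j]$ with a subset of $\mathbb{F}_q^{N_j}$, where
$N_j=\lceil\log_qM_j\rceil$, and let
\begin{equation*}
  U_j^n(m_j)=G_jm_j+v_j,
\end{equation*}
where all the entries of the matrices $G_j$ and the vectors $v_j$ are independent and
uniform. This is a $2$-ensemble. The matrix $G=[G_1\ \cdots\ G_k]$ has size $n\times N$,
where $(N-n)\log q=nr+O(1)$. Set
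\begin{equation*}
  d=b+1+\Big\lceil\log_q\binom nb\Big\rceil,
\end{equation*}
which is at most $n$ for our values of $b$ when $q$ and $n$ are large. Given the first
$n-d$ rows of $G$, choose a subspace of dimension $n-d$ containing them. The other $d$
rows all fall in this subspace with probability $q^{-d(N-n+d)}$, in which case $G$ has
rank at most $n-d$.

Condition on such a $G$. If $\Delta(\mathcal{F})\leq b$, then the uniform vector
$x^n-\sum_jv_j$ is within Hamming distance $b$ of the image of $G$. This has probability
at most $\binom nbq^{b-d}\leq1/2$. Thus
\begin{equation}\label{eq:rank}
  \pr\{\Delta(\mathcal{F})>b\}\geq\tfrac12\exp\big(-d(nr+d\log q+O(1))\big).
\end{equation}
For $b=0$ we have $d=1$, and Equation (\ref{eq:converse}) follows. For
$b=\lfloor n/\log^2q\rfloor$, the inequality $\binom nb\leq(en/b)^b$ gives
$d\leq(1+\zeta+o(1))(b+1)$, where $\zeta=(1+2\log\log q)/\log q$. The negative logarithm
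of the right hand side of Equation (\ref{eq:rank}) is then at most
\begin{equation*}
  (b+1)n\Big[(1+\zeta)\Big(r+\frac{1+\zeta}{\log q}\Big)+o(1)\Big].
\end{equation*}
For large $q$ and then large $n$, the bracket is less than $r+\epsilon$. This completes
the proof of Theorem \ref{thm:converse}.

\section{The Upper Bound}\label{sec:ub}

In this section we bound $\pr\{\Delta(\mathcal{F})>b\}$ for a fixed $n\geq2$, a fixed
$x^n\in\mathcal{X}^n$, and a fixed $t$-ensemble. We reveal the columns in order and
maintain a weight on each $\m$. Occasionally a column treats the weights so unevenly that
we must replace it. The repaired codebooks will contain a tuple in $\mathcal{F}$, so
$\Delta(\mathcal{F})$ is at most the number of replacements. The difficulty is to keep
the weight from accumulating on a few codewords, since this would make replacements
likely.

Our only concentration tool is the following (see Appendix \ref{app:moment}). Let
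$J\subseteq[k]$ be nonempty, and let $V_j(m_j)$, for $j\in J$ and $m_j\in[M_j]$, be random
variables such that any collection with at most $2s$ members for each $j$ is independent.
Let $\mu$ be a nonnegative function on $\mathcal{M}_J$ with total mass at most $\sigma$,
all of whose one-coordinate marginals are at most $\eta$. If $0\leq f_\m\leq B$ and
$Y=\sum_\m\mu(\m)f_\m\big((V_j(m_j))_{j\in J}\big)$, then for $y>0$,
\begin{equation}\label{eq:moment}
  \pr\big\{|Y-\mathbb{E}[Y]|\geq y\big\}\leq\Big(\frac{skB^2\sigma\eta}{y^2}\Big)^s.
\end{equation}

Write $P_i=P_{x_i}$ and $Q_i=Q_{x_i}$. A subscript $S$, which is always a nonempty subset
of $[k]$, denotes a marginal or a projection. At position $i$ we consider only letters in
the support of $Q_i$. Define
\begin{equation*}
  w_{i,S}(\bu_S)=\frac{P_{i,S}(\bu_S)}{Q_{i,S}(\bu_S)},\qquad w_i=w_{i,[k]}.
\end{equation*}
Since $Q_i$ is a product distribution whose positive values are at least $1/B$,
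\begin{equation}\label{eq:w}
  w_i(\bu)\leq B,\qquad w_i(\bu)\leq Bw_{i,S}(\bu_S),\qquad
  \mathbb{E}_{Q_i}[w_i(\bU)|\bU_S]=w_{i,S}(\bU_S).
\end{equation}
For $0\leq i\leq n$, let
\begin{equation*}
  W_{i,S}(\bu_S^i)=\prod_{l=1}^iw_{l,S}(\bu_{l,S}),\qquad
  d_{i,S}=\sum_{l=1}^iD(P_{l,S}\|Q_{l,S}).
\end{equation*}
Fix $\lambda>0$. Let $\mathcal{G}$ be the set of $\bu^n\in\mathcal{F}$ with
$P_{x^n}(\bu^n)>0$ and
\begin{equation}\label{eq:G}
  \big|\log W_{i,S}(\bu_S^i)-d_{i,S}\big|\leq\lambda\qquad\text{for all $i$ and $S$}.
\end{equation}
Finally, set
\begin{equation*}
  \rho=\min_S\big(\log|\mathcal{M}_S|-d_{n,S}\big),\qquad
  \Gamma=2^{k+9}ksB^3n^4e^{2\lambda}.
\end{equation*}
Our aim is to show that if $P_{x^n}(\mathcal{G})\geq1/3$, then for every $K\geq1$ and all
integers $a,b\geq0$,
\begin{equation}\label{eq:ub}
  \pr\{\Delta(\mathcal{F})>b\}\leq
  \big(\Gamma B^aK^{k-1}e^{-\rho}\big)^{s(b+1)}+\big(\Gamma/K\big)^{s(a+1)}.
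\end{equation}
We may assume that both quantities in parentheses are less than one, since otherwise the
bound is trivial.

Let $h_i(\bu^i)$ be the probability that $\bu^i$, followed by letters drawn from
$P_{i+1}\times\dots\times P_n$, belongs to $\mathcal{G}$. Then $h_0\geq1/3$, $h_n$ is the
indicator of $\mathcal{G}$, and
\begin{equation}\label{eq:h}
  h_{i-1}(\bu^{i-1})=\mathbb{E}_{Q_i}\big[w_i(\bU)h_i(\bu^{i-1},\bU)\big].
\end{equation}
Put $\theta=1/(8n)$. After $i$ steps we will have repaired columns
$\tilde C_1,\dots,\tilde C_i$ with tuples $\tilde\bU^i(\m)$, weights $\nu_i(\m)\geq0$, and
a number $L_i\geq1$. All of these are functions of $C_1,\dots,C_i$, and they satisfy the
following conditions.
\begin{itemize}
\item[(i)] If $\nu_i(\m)>0$, then $h_i(\tilde\bU^i(\m))>0$.
\item[(ii)] We have $\sum_\m\nu_i(\m)\leq1+i\theta$ and
$\sum_\m\nu_i(\m)h_i(\tilde\bU^i(\m))\geq\frac13-2i\theta$.
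\item[(iii)] For all $S$ and $\m_S\in\mathcal{M}_S$, the marginal $\nu_{i,S}(\m_S)$ is at
most
\begin{equation*}
  \kappa_{i,S}(\m_S)=L_iK^{k-|S|}e^{-\rho-d_{n,S}}\,
  W_{i,S}\big(\tilde\bU_S^i(\m_S)\big).
\end{equation*}
\end{itemize}
For $i=0$, take $\nu_0=1/|\mathcal{M}|$ and $L_0=1$. Condition (iii) then follows from the
definition of $\rho$.

Now suppose the conditions hold at time $i-1$ and that $L_{i-1}\leq eB^a$. Condition on
$C_1,\dots,C_{i-1}$. By (M), the column $C_i$ still satisfies (I$_t$). Write
$\nu=\nu_{i-1}$ and $\kappa_S=\kappa_{i-1,S}$. If $\nu_S(\m_S)>0$, then (i) and Equation
(\ref{eq:G}) show that $\kappa_S(\m_S)$ is within a factor $e^\lambda$ of
\begin{equation*}
  L_{i-1}K^{k-|S|}e^{-\rho-(d_{n,S}-d_{i-1,S})}.
\end{equation*}
The difference $d_{n,S}-d_{i-1,S}$ is nonnegative, and by the data processing inequality
it does not decrease when $S$ is enlarged. Thus (iii) gives
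\begin{align}
  \nu_{\{j\}}(m_j)&\leq eB^aK^{k-1}e^{\lambda-\rho},\label{eq:spread1}\\
  \nu_{S\cup\{j\}}(\m_S,m_j)&\leq e^{2\lambda}K^{-1}\kappa_S(\m_S)
  \qquad(j\notin S).\label{eq:spread2}
\end{align}
Both inequalities are trivial when their left hand sides vanish.

Consider a possible value of the $i$th column, with tuples $\bV(\m)$, and define the
tentative weights
\begin{equation*}
  \nu'(\m)=\nu(\m)w_i(\bV(\m)).
\end{equation*}
There are two ways in which this value may be unsuitable. We call it \emph{bad} if either
of the sums
\begin{equation*}
  \sum_\m\nu'(\m),\qquad\sum_\m\nu'(\m)h_i\big(\tilde\bU^{i-1}(\m),\bV(\m)\big)
\end{equation*}
differs from its expectation by more than $\theta$. By Equation (\ref{eq:h}), these
expectations are the two sums in (ii) at time $i-1$. Applying Equation (\ref{eq:moment})
with $\sigma=2$ and with $\eta$ given by Equation (\ref{eq:spread1}), we get
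\begin{align}\label{eq:bad}
  \pr\{C_i\text{ is bad}\}
  &\leq2\big(128e\,skn^2B^{a+2}K^{k-1}e^{\lambda-\rho}\big)^s\notag\\
  &\leq\frac1n\big(\Gamma B^aK^{k-1}e^{-\rho}\big)^s.
\end{align}

Next, we call $\m_S$ \emph{heavy} if
\begin{equation*}
  \nu'_S(\m_S)>\Big(1+\frac1n\Big)\kappa_S(\m_S)\,w_{i,S}\big(\bV_S(\m_S)\big).
\end{equation*}
This is impossible if $S=[k]$, if $\nu_S(\m_S)=0$, or if $w_{i,S}(\bV_S(\m_S))=0$. In the
remaining case, condition on $\bV_S(\m_S)$. This fixes one entry from each codebook in
$S$, so the entries from the other codebooks still satisfy (I$_t$). In the sum
\begin{equation*}
  \frac{\nu'_S(\m_S)}{w_{i,S}(\bV_S(\m_S))}
  =\sum_{\m_{S^c}}\nu(\m_S,\m_{S^c})\frac{w_i(\bV(\m))}{w_{i,S}(\bV_S(\m_S))},
\end{equation*}
each ratio lies in $[0,B]$ and has conditional mean one, by Equation (\ref{eq:w}). The sum
therefore has conditional mean $\nu_S(\m_S)\leq\kappa_S(\m_S)$. Apply Equation
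(\ref{eq:moment}) with $J=S^c$, $\sigma=\kappa_S(\m_S)$, $y=\kappa_S(\m_S)/n$, and $\eta$
given by Equation (\ref{eq:spread2}). We obtain
\begin{equation*}
  \pr\{\m_S\text{ is heavy}\}\leq\big(skB^2n^2e^{2\lambda}/K\big)^s.
\end{equation*}
We call the column value \emph{crowded} if the tuples $\m$ that have a heavy projection
carry total $\nu'$-weight greater than $\theta$. Recall that $\nu'\leq B\nu$ and that $\nu$
has total mass at most $2$. Markov's inequality and a union bound over $S$ give
\begin{equation}\label{eq:crowded}
  \pr\{C_i\text{ is crowded}\}
  \leq\frac{2^{k+1}B}{\theta}\big(skB^2n^2e^{2\lambda}/K\big)^s
  \leq\frac1n(\Gamma/K)^s.
\end{equation}

We can now carry out step $i$. The bounds in Equations (\ref{eq:bad}) and
(\ref{eq:crowded}) are both less than $1/2$, so some possible value of the column is
neither bad nor crowded. If $C_i$ is bad, let $\tilde C_i$ be the first such value in a
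fixed ordering. Otherwise let $\tilde C_i=C_i$. Compute $\nu'$ from $\tilde C_i$, and
consider two cases.

If $\tilde C_i$ is not crowded, set to zero the weight of every tuple with a heavy
projection, and let $L_i=(1+1/n)L_{i-1}$. This removes weight at most $\theta$. Condition
(iii) holds at time $i$ by the definition of heavy.

If $\tilde C_i$ is crowded, remove nothing and let $L_i=BL_{i-1}$. Equation (\ref{eq:w})
gives $\nu'_S\leq B\nu_Sw_{i,S}$, so (iii) holds again. Note that a crowded column need not
be replaced. This is what keeps the weaker bound (\ref{eq:crowded}) out of the exponent of
Theorem \ref{thm:errors}.

In both cases, obtain $\nu_i$ by also setting to zero the weight of every $\m$ with
$h_i(\tilde\bU^i(\m))=0$. This establishes (i), preserves (iii), and does not change the
second sum in (ii). Since $\tilde C_i$ is not bad and $h_i\leq1$, the first sum in (ii) has
grown by at most $\theta$, and the second has fallen by at most $2\theta$. Thus all three
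conditions hold at time $i$.

We stop the process as soon as $a+1$ of the repaired columns have been crowded. Until then
$L_{i-1}\leq(1+1/n)^nB^a\leq eB^a$, as we assumed. Suppose the process is not stopped and
meets at most $b$ bad columns. At time $n$, the second sum in (ii) is at least $1/12$.
Hence $\tilde\bU^n(\m)\in\mathcal{G}\subseteq\mathcal{F}$ for some $\m$. This sequence
differs from $\bU^n(\m)$ only at the bad columns, so $\Delta(\mathcal{F})\leq b$.

Equation (\ref{eq:bad}) holds conditionally on the past at every step that is carried out.
By a union bound over at most $n^{b+1}$ sets of positions, the probability of meeting
$b+1$ bad columns is at most the first term of Equation (\ref{eq:ub}). A repaired column is
crowded only if it equals $C_i$. The same argument with Equation (\ref{eq:crowded})
therefore bounds the probability of stopping by the second term. This proves Equation
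(\ref{eq:ub}).

\section{The Asymptotic Result}\label{sec:asymp}

We now use Equation (\ref{eq:ub}) to prove Theorem \ref{thm:errors} and the upper bounds of
Theorem \ref{thm:main}. All estimates are uniform over $x^n\in\mathcal{T}_n$.

Set $\lambda=n^{2/3}$. Under $P_{x^n}$, the quantity $\log W_{i,S}-d_{i,S}$ is a sum of $i$
independent, centered, uniformly bounded random variables. Kolmogorov's maximal inequality
gives $P_{x^n}(\mathcal{F}\setminus\mathcal{G})=O(n^{-1/3})$, so
$P_{x^n}(\mathcal{G})\geq1/3$ for large $n$. Since
\begin{equation*}
  \sum_{x\in\mathcal{X}}p(x)D(P_{x,S}\|Q_{x,S})=I_S,
\end{equation*}
we have $d_{n,S}=nI_S+O(n^{2/3})$, and hence $\rho\geq nr-o(n)$. Furthermore,
$\log\Gamma=o(n)$ because $\log t=o(n)$. Choose
\begin{equation*}
  K=e^{n\epsilon/(4k)},\qquad a=\Big\lfloor\frac{n\epsilon}{4\log B}\Big\rfloor.
\end{equation*}
Then for large $n$,
\begin{equation*}
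  \Gamma B^aK^{k-1}e^{-\rho}\leq e^{-n(r-3\epsilon/4)},\qquad
  \Gamma/K\leq e^{-n\epsilon/(5k)}.
\end{equation*}
When $b+1\leq\tau n$, the second term of Equation (\ref{eq:ub}) is at most
\begin{equation*}
  \exp\Big(-\frac{sn^2\epsilon^2}{20k\log B}\Big)=e^{-sn^2\tau r}\leq e^{-(b+1)snr}.
\end{equation*}
The two terms sum to at most $2e^{-(b+1)sn(r-3\epsilon/4)}$. This gives Equation
(\ref{eq:errors}) for large $n$ and proves Theorem \ref{thm:errors}.

For Theorem \ref{thm:main}, take $\epsilon=r/2$ and
\begin{equation*}
  \mathcal{F}=\big\{\bu^n:(x^n,\bu^n)\in A_{\delta/2}^{(n)}\big\}.
\end{equation*}
Under $P_{x^n}$, each $-\log p(U_T^n)$ is a sum of independent, uniformly bounded terms and
has mean $nH(U_T)+O(n^{2/3})$. Thus $P_{x^n}(\mathcal{F})\to1$. Since $s\geq t/3$, Theorem
\ref{thm:errors} with $b=0$ gives $\pi_t(x^n)\leq e^{-tnr/6}$, which settles the singular
case.

Finally, suppose $p$ is regular. Choose $\Lambda>0$ such that every positive value of $p$
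is at least $e^{-\Lambda}$. By regularity, every letter $(x_i,\bU_i(\m))$ that the ensemble
can produce has positive probability under $p$. Substituting one such letter into a
sequence of positive probability changes each $\log p(u_T^n)$ by at most $\Lambda$. Hence
the codebooks contain a tuple with $(x^n,\bU^n(\m))\in A_\delta^{(n)}$ whenever
$\Delta(\mathcal{F})\leq n\delta/(2\Lambda)$. Let $\beta=\min\{\tau,\delta/(2\Lambda)\}$,
and apply Theorem \ref{thm:errors} with $b=\lfloor\beta n\rfloor-1$. For large $n$ we get
\begin{equation*}
  \pi_t(x^n)\leq e^{-\lfloor\beta n\rfloor snr/2}\leq e^{-\beta rtn^2/7}.
\end{equation*}
Together with Section \ref{sec:lb}, this proves Theorem \ref{thm:main}.

\appendix

\section{Random Polynomials}\label{app:poly}

We derive Equation (\ref{eq:pin}) from the polynomial construction of Joffe \cite{Joffe}.
Let $N=\max\{M,1/\mu(E)\}$. By Bertrand's postulate, there is a prime $\ell$ with
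$N\leq\ell\leq2N$. Let $g$ be a uniformly random polynomial of degree less than $t$ over
$\mathbb{F}_\ell=\{0,\dots,\ell-1\}$. By interpolation, $g(1),\dots,g(M)$ are uniform and
$t$-wise independent. If $\xi_1,\dots,\xi_M$ are uniform on $[0,1)$ and independent of each
other and of $g$, then
\begin{equation*}
  Y(m)=\frac{g(m)+\xi_m}{\ell},\qquad m\in[M],
\end{equation*}
are $t$-wise independent and uniform on $[0,1)$. Using fresh randomness for each $m$, draw
$V(m)$ from $\mu(\cdot|E)$ if $Y(m)<\mu(E)$, and from $\mu(\cdot|E^c)$ otherwise. The
$V(m)$ are $t$-wise independent with distribution $\mu$. With probability $\ell^{-t}$, all
the coefficients of $g$ vanish. In that case $Y(m)<1/\ell\leq\mu(E)$, and so $V(m)\in E$,
for every $m$.

\section{A Moment Inequality}\label{app:moment}

We prove Equation (\ref{eq:moment}) by comparing moments with the fully independent case,
as Bellare and Rompel \cite{BR} do for sums. Each term in the expansion of
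$(Y-\mathbb{E}[Y])^{2s}$ involves at most $2s$ of the variables $V_j(m_j)$ for each $j$. To
compute its expectation, we may therefore assume that all the variables are independent.

Changing $V_j(m_j)$ changes $Y$ by at most $B\mu_{\{j\}}(m_j)$, and
\begin{equation*}
  \sum_{j\in J}\sum_{m_j}B^2\mu_{\{j\}}(m_j)^2\leq v,\qquad v=kB^2\sigma\eta.
\end{equation*}
McDiarmid's inequality \cite{McD} states that a function of independent random variables
whose squared bounded differences sum to at most $v$ deviates from its mean by $z$ or more
with probability at most $2e^{-2z^2/v}$. Thus
\begin{equation*}
  \mathbb{E}\big[(Y-\mathbb{E}[Y])^{2s}\big]
  \leq\int_0^\infty4sz^{2s-1}e^{-2z^2/v}\,dz
  =2\,s!\,(v/2)^s\leq(sv)^s.
\end{equation*}
Markov's inequality, applied under the original distribution, now gives Equation
(\ref{eq:moment}).

\begin{thebibliography}{99}

\bibitem{ABI} N. Alon, L. Babai, and A. Itai, \emph{A fast and simple randomized parallel
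algorithm for the maximal independent set problem}, J. Algorithms \textbf{7} (1986),
567--583.

\bibitem{BR} M. Bellare and J. Rompel, \emph{Randomness-efficient oblivious sampling},
Proc. 35th IEEE Symp. Foundations of Computer Science, 1994, 276--287.

\bibitem{Bli} V. M. Blinovskii, \emph{Lower asymptotic bound on the number of linear code
words in a sphere of given radius in $F_q^n$}, Probl. Inf. Transm. \textbf{23} (1987).

\bibitem{Dor} D. Doron, T. Leonov, J. Mosheiff, H. Navas, N. Resch, and J. Ribeiro,
\emph{Discrepancy for random linear codes}, arXiv:2606.24471, 2026.

\bibitem{EGM} A. El Gamal and E. C. van der Meulen, \emph{A proof of Marton's coding
theorem for the discrete memoryless broadcast channel}, IEEE Trans. Inf. Theory
\textbf{27} (1981), 120--122.

\bibitem{JR} S. Janson and A. Ruci\'nski, \emph{The deletion method for upper tail
estimates}, Combinatorica \textbf{24} (2004), 615--640.

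\bibitem{Joffe} A. Joffe, \emph{On a set of almost deterministic $k$-independent random
variables}, Ann. Probab. \textbf{2} (1974), 161--162.

\bibitem{LYV} J. Liu, M. H. Yassaee, and S. Verd\'u, \emph{Sharp bounds for mutual
covering}, arXiv:1901.00179, 2019.

\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences}, Surveys in
Combinatorics, Cambridge University Press, 1989, 148--188.

\bibitem{NEL} P. Noorzad, M. Effros, and M. Langberg, \emph{The multivariate covering
lemma and its converse}, arXiv preprint, August 2015.

\bibitem{Ruz} E. Ruzomberka, H. Nikbakht, C. G. Brinton, D. J. Love, and H. V. Poor,
\emph{Derandomizing codes for the binary adversarial wiretap channel of type II},
arXiv:2307.04222, 2023.

\end{thebibliography}

\end{document}
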